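# Decoherence bounds the SPAM ambiguity of every quantum gate and Lindbladian

Claude

*Autonomous unpublished manuscript*

**Abstract.** When state preparation and measurement (SPAM) are unknown, experiments with trusted single-qubit Clifford gates determine an $n$-qubit channel only up to a gauge with $2^n-1$ parameters. Xu, Liu and Chen proved that the learnable products of channel entries form the cycle space of a graph, provided that all small gauges are physical. They asked how coherence restricts the gauge quantitatively. We answer this question without that hypothesis. Two indistinguishable channels, each within diamond distance $\varepsilon$ of some unitary, agree up to signs to within $5\varepsilon$ in normalized Frobenius norm. This holds for every gate and every $n$, and it is optimal up to the constant. The signs reduce to a spin reversal on a subset of the qubits, with error $O(\sqrt k\,\varepsilon)$ on weight-$k$ Pauli observables. For unitary gates this classifies the learnable functions exactly. Every Lindbladian is likewise determined up to spin reversal and an absolute constant times its total dissipation rate.

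## I. Introduction

Calibrating a quantum device means inferring its dynamics from experiments whose preparations and measurements are themselves unknown. Such experiments fix the dynamics only up to a similarity transformation, called a gauge [2].

Xu, Liu and Chen [1] studied this freedom when single-qubit Clifford gates are noiseless. Their main theorem concerns a graph with one vertex per Pauli support and one edge per nonzero entry of the Pauli transfer matrix (PTM). If the valid gauges contain a neighborhood of the identity, then a product of powers of entries is learnable exactly when its exponent vector lies in the cycle space [1, Theorem 1]. For a Hamiltonian accessible at all evolution times, they showed that only sign flips remain [1, Theorem 3].

Real gates lie between these two cases. The neighborhood hypothesis fails for every unitary gate that changes a Pauli support. Arbitrarily weak full-rank noise restores it, and every entry joining two different supports is then unlearnable. The theorem does not say whether such an entry is uncertain by $10^{-6}$ or by $1$. A quantitative theory, for channels and for generators, is the first open problem listed in [1].

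In this work we bound the entire physical gauge orbit of an arbitrary channel or Lindbladian in terms of its decoherence. We assume no known target, no locality, and no connectivity or mixing property. The gauge may be far from the identity and arbitrarily ill-conditioned.

Section II summarizes the results and Sec. III reviews earlier work. Section IV fixes notation, and Sec. V analyzes the magnitudes and signs of a gauge. Sections VI and VII treat channels and Lindbladians. Section VIII gives examples of sharpness, and Sec. IX lists what remains open.

## II. Summary of results

A gauge $T$ multiplies each Pauli operator by a nonzero real number that depends only on its support. Write $S$ for the matrix of signs of these numbers. One special gauge is the *spin reversal* $R_A$, which negates $X$, $Y$ and $Z$ on each qubit of a set $A$.

**General quantum channels.** There are $2^{2^n-1}$ sign gauges but only $2^n$ spin reversals. Complete positivity forces every gauge to act almost like a spin reversal.

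**Theorem 1 (informal).** *Suppose the channels $\mathcal G$ and $\mathcal G'=T\mathcal GT^{-1}$ are each $\varepsilon$-close to some unitary. Then $\mathcal G'$ is within $5\varepsilon$ of $S\mathcal GS$, and within $O(\sqrt n\,\varepsilon)$ of some $R_A\mathcal GR_A$. If only $\mathcal G$ is assumed close to a unitary, the same holds with $\sqrt\varepsilon$ in place of $\varepsilon$.*

If preparation errors are below $1/2$ in trace distance, then $S$ is the identity. In that case every Lipschitz function of the channel is learnable to accuracy $O(\varepsilon)$, whether or not it is a cycle quantity. Box 1 gives an estimator with this accuracy. For nearly unital noise we also obtain an $O(n\varepsilon)$ bound in diamond norm.

**Unitary gates.** At $\varepsilon=0$ we obtain an exact replacement for the cycle-space theorem.

**Corollary 1 (informal).** *A unitary gate is determined up to spin reversal of each of its tensor factors.*

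**Lindbladian evolution.** For generators the bound is linear for every physical gauge, and it is independent of $n$ even with the signs included.

**Theorem 2 (informal).** *If $\mathcal L$ and $T\mathcal LT^{-1}$ are Lindbladians, then the second is within $160\Gamma$ of some $R_A\mathcal LR_A$. Here $\Gamma$ is the total dissipation rate, which is learnable.*

## III. Prior works

The cycle-space description originates in the study of Pauli noise on Clifford gates [3], where complete positivity was also used to bound the unlearnable parameters of a measured CNOT. Reference [1] extends the description to general channels. It also classifies the gauge freedom of Hamiltonians and interprets it as spin reversal. That classification is the case $\Gamma=0$ of Theorem 2.

Flammia, Sinha and Tong [4] classify the invariant coefficients of local Lindbladians. They also show that positivity makes a Hamiltonian coefficient invariant when certain products of Pauli rates vanish [4, Theorem 3]. Parts (b) and (c) of our Theorem 2 extend their two conditions to nonzero rates.

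The first-order theories of [1, 5] expand around a fixed known target, and are sharper than our bounds for particular parameters in that regime. Reference [6] fixes the gauge of two-qubit Clifford gates through assumptions on the noise mechanism. Without trusted control, an exactly universal device is determined up to unitary or antiunitary symmetry [7], and a single-qubit gate can be certified from its spectrum [8].

Several ingredients below are known ideas:

- the determinant as a measure of irreversibility [9];
- the leading Kraus approximation [10];
- the scaling invariants $\mathcal G_{ij}(\mathcal G^{-1})_{ji}$, which form Bristol's relative gain array [11];
- the logarithmic norm of triangular truncation [12];
- rounding at a random threshold, as in proofs of Cheeger's inequality.

Lemma 3 is in the spirit of the Friedgut–Kalai–Naor theorem [13]. We prove each ingredient in the form we need.

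## IV. Preliminaries

### A. Pauli–Liouville representation

Let $N=4^n$ and $\tau=2^{-n}\operatorname{tr}$. The Hermitian Paulis $P_a$ are indexed by $a\in\mathbb F_2^{2n}$, and $P_aP_b=\chi_{ab}P_bP_a$. The *pattern* of a Pauli is its support, viewed as an element of $\{0,1\}^n$. For operators, $\|X\|_2^2=\tau(X^\dagger X)$ and $\|X\|_\infty$ is the operator norm.

We identify a map $\mathcal X$ with its PTM $\mathcal X_{ij}=\tau(P_i\mathcal X(P_j))$. Write $\|\mathcal X\|_{\rm op}$ for its spectral norm, and set
$$\langle\mathcal X,\mathcal Y\rangle=N^{-1}\operatorname{tr}(\mathcal X^\dagger\mathcal Y),\qquad \|\mathcal X\|_F^2=\langle\mathcal X,\mathcal X\rangle=\mathbb E_P\|\mathcal X^\dagger(P)\|_2^2,$$
where $P$ is a uniform Pauli. Unitary channels have real orthogonal PTMs.

Let $J(\mathcal X)$ be the Choi matrix, normalized to trace one for channels. Its Hilbert–Schmidt norm is $\|\mathcal X\|_F$. Hence $\|\mathcal X\|_F\le\|J(\mathcal X)\|_1\le\|\mathcal X\|_\diamond$, and $\|\mathcal G\|_F\le1$ for a channel. We also use $\|\mathcal X^\dagger(P)\|_\infty\le\|\mathcal X\|_\diamond$. The symbol $\lesssim$ hides only absolute constants.

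### B. Gauges

By Schur's lemma, a gauge that fixes the single-qubit Cliffords has the form $T(P)=\lambda_uP$, where $u$ is the pattern of $P$, $\lambda_u\in\mathbb R\setminus\{0\}$ and $\lambda_0=1$ [1, Lemma 1]. Its sign part $S$ has factors $\sigma(u)=\operatorname{sgn}\lambda_u$. We call $T$ *positive* if $S$ is the identity.

A gauge is *valid* if it keeps the dynamics and the SPAM physical. A function is *learnable* at $\mathcal G$ if no valid gauge changes its value. Our upper bounds use only physicality of the dynamics.

Spin reversal is $R_A(P)=(-1)^{|A\cap\operatorname{supp}P|}P$. It equals transposition followed by conjugation with $Y$ on each qubit of $A$. The global reversal $R=R_{[n]}$ reverses operator products, so $R\,\mathcal UR$ is a unitary channel whenever $\mathcal U$ is.

### C. Measures of decoherence

For a channel $\mathcal G$, define
$$\varepsilon(\mathcal G)=\min_{\mathcal U\text{ unitary}}\|\mathcal G-\mathcal U\|_\diamond,\qquad \eta(\mathcal G)=1-|\det\mathcal G|^{1/N}.$$
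Neither quantity counts coherent errors, and $\eta$ is gauge invariant. For a minimizing $\mathcal U$, all eigenvalues of $\mathcal U^{-1}\mathcal G$ lie within $\varepsilon(\mathcal G)$ of $1$, so $\eta(\mathcal G)\le\varepsilon(\mathcal G)$.

The arithmetic–geometric mean inequality for singular values gives
$$|\det\mathcal X|^{1/N}\le\|\mathcal X\|_F.\tag{1}$$
If $\varepsilon(\mathcal G)\le1/2$, the Neumann series gives $\|\mathcal G^{-1}-\mathcal U^{-1}\|_\diamond\le2\varepsilon(\mathcal G)$. Since $\mathcal U$ is orthogonal, the inverse transpose satisfies
$$\|\mathcal G-\mathcal G^{-\mathsf T}\|_F\le3\varepsilon(\mathcal G).\tag{2}$$

## V. Gauge freedom: magnitudes and signs

### A. Magnitudes

The magnitudes of a gauge can be controlled by comparing a matrix with a partner that transforms in the opposite way.

**Lemma 1.** *Let $X,Y$ be real $N\times N$ matrices, and let $X'=TXT^{-1}$ and $Y'=T^{-1}YT$. Then*
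$$\|X'-SXS\|_F^2\le\|X-Y\|_F^2+\|X'-Y'\|_F^2,$$
$$\|X'-SXS\|_{\rm op}\le\tfrac{n+1}2\bigl(\|X-Y\|_{\rm op}+\|X'-Y'\|_{\rm op}\bigr).$$

*Proof.* After conjugating $X$ and $Y$ by $S$, we may assume $T$ is positive. Consider entries $x,y$ of $X,Y$ with row pattern $u$ and column pattern $v$, and put $r=\lambda_u/\lambda_v$. Then
$$(r-1)x=\Phi_{uv}\,(rx-y/r)-(1-\Phi_{uv})(x-y),\qquad \Phi_{uv}=\frac{\lambda_u}{\lambda_u+\lambda_v}.\tag{3}$$
Since $0<\Phi_{uv}<1$, the first bound follows.

For the second, give each pattern an independent exponential clock of rate $\lambda_u$. Number the patterns in order of ringing by $n$-bit integers $o(u)$. Then $2\Phi_{uv}-1=\mathbb E\operatorname{sgn}(o(v)-o(u))$, with value $0$ when $u=v$. Moreover,
$$\operatorname{sgn}(o(v)-o(u))=\sum_{l=1}^n\mathbf 1[\text{the first }l-1\text{ bits agree}]\,\bigl(o_l(v)-o_l(u)\bigr).$$
Entrywise multiplication by one summand is a pinching followed by a commutator with a projector, so it contracts the spectral norm. Thus entrywise multiplication by $\Phi$ or by $1-\Phi$ has norm at most $(n+1)/2$. Now apply (3). ∎

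### B. Signs

We extract a set of qubits from $\sigma$. Let $\mu$ be the pattern distribution of a uniform Pauli, whose bits are independent and equal to $1$ with probability $3/4$. Define
$$\theta_q=\mathbb E_{u\sim\mu}\,\sigma(u)\sigma(u\oplus e_q),\qquad A=\{q:\theta_q<t\},\qquad t\text{ uniform in }[-\tfrac12,\tfrac12].\tag{4}$$
This random set depends only on $S$. We call $A$ and its complement the two *sides*.

For $a\ne0$, put
$$\mathcal C_a(X)=\tfrac i{\sqrt2}[P_a,X],\qquad \mathcal A_a(X)=\tfrac1{\sqrt2}\{P_a,X\}.$$
Their nonzero entries equal $\pm\sqrt2$ and sit at the positions $(a\oplus b,b)$, with $\chi_{ab}=-1$ for $\mathcal C_a$ and $\chi_{ab}=1$ for $\mathcal A_a$. These matrices and the identity have pairwise disjoint supports and unit norm $\|\cdot\|_F$.

Let $\mathcal X\in\{\mathcal C_a,\mathcal A_a\}$ and $k=\operatorname{wt}P_a$. Then $R\mathcal XR=\zeta\mathcal X$, where $\zeta=(-1)^{k+1}$ for $\mathcal C_a$ and $\zeta=(-1)^k$ for $\mathcal A_a$. Define
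$$\kappa=\kappa(\mathcal X)=\langle S\mathcal XS,\mathcal X\rangle,\qquad s=\begin{cases}-1&\text{if }\zeta=-1\text{ and }\kappa<0,\\ 1&\text{otherwise,}\end{cases}\qquad \xi=1-s\kappa.$$
The next lemma says that if $S$ nearly preserves $\mathcal X$ up to sign, then $R_A$ usually produces the same sign. Its constants do not depend on the weight $k$. The proof is in Appendix A.

**Lemma 2.** *We have $\xi\le3(1-\kappa^2)$, and there is a number $\vartheta$ with the following properties.*

1. *$|\theta_q-\vartheta|\le36\xi$ for all $q\in\operatorname{supp}P_a$.*
2. *If $\mathcal X=\mathcal C_a$, then $|\kappa(\mathcal A_a)-s\vartheta|\le36\xi$.*
3. *With probability at least $1-72\xi$, the support of $P_a$ lies on one side and $R_A\mathcal XR_A=s\mathcal X$.*

For gates we also need to know that an evolved Pauli cannot be close to a sum of two substantial pieces on opposite sides.

**Lemma 3.** *Let $K$ be a traceless Hermitian unitary, and fix a bipartition of the qubits. Write $K=K_1+K_2+K_\times$, collecting the Pauli terms inside the first part, inside the second, and meeting both. Then $2\|K_1\|_2\|K_2\|_2\le3\|K_\times\|_2$.*

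*Proof.* The operators $K_1,K_2$ are normalized partial traces of $K$, so they are traceless contractions. Put $K_0=K_1+K_2$. Since $K^2=I$,
$$\tau\bigl((K_0^2-K^2)K_1K_2\bigr)=2\|K_1\|_2^2\|K_2\|_2^2.$$
The operator $K^2-K_0^2=KK_\times+K_\times K_0$ has $2$-norm at most $3\|K_\times\|_2$. Also $\|K_1K_2\|_2=\|K_1\|_2\|K_2\|_2$. Cauchy–Schwarz finishes the proof. ∎

### C. Sign gauges on unitary gates

**Proposition 1.** *Let $\mathcal U,\mathcal V$ be unitary channels and $\delta=\|S\mathcal US-\mathcal V\|_F$. For every Pauli $P$,*
$$\mathbb E_A\|\mathcal V(P)-R_A\mathcal UR_A(P)\|_2^2\lesssim\operatorname{wt}(P)\,\delta^2.$$

*Proof.* Fix a single-qubit Pauli $p$ on qubit $q$. Write $\mathcal U(p)=\sum_{a\neq0}k_aP_a$ and $\mathcal V(p)=\sum_{a\ne0}k'_aP_a$, so that $k$ and $k'$ are real unit vectors. Put $\alpha_a=\kappa(\mathcal C_a)$ and $\beta_a=\kappa(\mathcal A_a)$. Let $s_a,\xi_a$ be the quantities attached to $\mathcal C_a$. Directly from the definitions, $\alpha_p=1$ and $\beta_p=\theta_q$.

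*Step 1: two correlations.* The matrix $O=\mathcal V^{\mathsf T}S\mathcal US$ is orthogonal, and $E=O-\mathrm{id}$ has $\|E\|_F=\delta$. The diagonal entries of $E$ are nonpositive with mean $-\delta^2/2$. For $\mathcal X\in\{\mathcal C_p,\mathcal A_p\}$ and $\mathcal Y=S\mathcal XS$,
$$\langle O\mathcal YO^{\mathsf T},\mathcal X\rangle-\langle\mathcal Y,\mathcal X\rangle=\langle E,\mathcal X\mathcal Y^{\mathsf T}\rangle+\langle E^{\mathsf T},\mathcal Y^{\mathsf T}\mathcal X\rangle+\langle E\mathcal Y,\mathcal XE\rangle.$$
Both $\mathcal X\mathcal Y^{\mathsf T}$ and $\mathcal Y^{\mathsf T}\mathcal X$ are diagonal, with entries of modulus at most $2$. The right side therefore has modulus at most $\delta^2+\delta^2+2\delta^2$.

The first term on the left equals $\langle S\mathcal U\mathcal X\mathcal U^{\mathsf T}S,\mathcal V\mathcal X\mathcal V^{\mathsf T}\rangle$. We have $\mathcal U\mathcal C_p\mathcal U^{\mathsf T}=\sum_ak_a\mathcal C_a$, and likewise for $\mathcal A_p$ and for $\mathcal V$. Hence
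$$\sum_ak_ak_a'\alpha_a\ge1-4\delta^2,\qquad\Bigl|\sum_ak_ak_a'\beta_a-\theta_q\Bigr|\le4\delta^2.\tag{5}$$
The first inequality rearranges to
$$\sum_a(k'_a-\alpha_ak_a)^2+\sum_a(1-\alpha_a^2)k_a^2\le8\delta^2.$$
Using Lemma 2 and $|s_a-\alpha_a|=\xi_a\le2$, we obtain
$$\sum_ak_a^2\xi_a\le24\delta^2,\qquad D:=\sum_a(k'_a-s_ak_a)^2\lesssim\delta^2.\tag{6}$$

*Step 2: $\mathcal U(p)$ lives where $\theta$ is close to $\theta_q$.* Draw $a,a'$ independently with probabilities $k_a^2$. For each label $a$ fix a qubit $j(a)$ in its support. For $y\in[-1,1]$, apply Lemma 3 to $K=\mathcal U(p)$ and the bipartition defined by $\{j:\theta_j<y\}$. This bipartition separates $j(a)$ from $j(a')$ with probability at most
$$2\|K_\times\|_2^2+2\|K_1\|_2^2\|K_2\|_2^2\le\tfrac{13}2\|K_\times\|_2^2.$$
By Lemma 2(1), the values of $y$ that split the support of $P_a$ have measure at most $72\xi_a$. Integrating over $y$ and using (6) gives $\mathbb E|\theta_{j(a)}-\theta_{j(a')}|\lesssim\delta^2$.

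Fixing a suitable $a'$ yields $\bar\theta\in[-1,1]$ with $\mathbb E_a|\theta_{j(a)}-\bar\theta|\lesssim\delta^2$. Lemma 2(1)–(2) then gives $\mathbb E_a|\beta_a-s_a\bar\theta|\lesssim\delta^2$. Since $|k_ak'_a|\le2k_a^2+(k'_a-s_ak_a)^2$ and $|\beta_a-s_a\bar\theta|\le2$, it follows that
$$\sum_a|k_ak_a'|\,|\beta_a-s_a\bar\theta|\lesssim\delta^2.$$
Also $\sum_ak_ak'_as_a=1-D/2$. The second inequality in (5) now shows that $|\bar\theta-\theta_q|\lesssim\delta^2$. Using Lemma 2(1) again,
$$\sum_ak_a^2\max_{j\in\operatorname{supp}P_a}|\theta_j-\theta_q|\lesssim\delta^2.\tag{7}$$

*Step 3: single-qubit Paulis.* Let $\Pi_q$ be the orthogonal projection onto operators supported on the side containing $q$. Let $\mathcal U_q=R\,\mathcal UR$ if $q\in A$, and $\mathcal U_q=\mathcal U$ otherwise. Call $a$ *good* if its support lies on the side of $q$ and $R_A\mathcal C_aR_A=s_a\mathcal C_a$. By (6), (7) and Lemma 2(3), the sum of $k_a^2$ over the other labels has expectation $\lesssim\delta^2$.

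The coefficient of $P_a$ in $\mathcal U_q(p)$ is $k_a$ if $q\notin A$, and $(-1)^{\operatorname{wt}P_a+1}k_a$ if $q\in A$. For good $a$, it equals $s_ak_a$ in both cases. With (6), this gives
$$\mathbb E_A\,h_p\lesssim\delta^2,\qquad h_p:=\|\mathcal V(p)-\mathcal U_q(p)\|_2^2+\|(1-\Pi_q)\mathcal U(p)\|_2^2.\tag{8}$$

*Step 4: general Paulis.* If a Pauli $Q$ has single-qubit factors $p$, then $\|[W,Q]\|_2^2\le\sum_p\|[W,p]\|_2^2$ for every operator $W$. Indeed, a Pauli term of $W$ that anticommutes with $Q$ anticommutes with some factor.

Both terms in (8) are of this form. For the first, $\|\mathcal V(Q)-\mathcal U_q(Q)\|_2=\|[W,Q]\|_2$, where the unitary $W$ implements $\mathcal U_q^{-1}\mathcal V$. For the second,
$$\|(1-\Pi_q)\mathcal U(Q)\|_2^2=\tfrac12\,\mathbb E_{Q'}\|[\mathcal U^{-1}(Q'),Q]\|_2^2,$$
where $Q'$ is a uniform Pauli on the opposite side. So both terms are subadditive over factors lying on one side.

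Write $P=Q_1Q_2$ with $Q_1$ on $A$ and $Q_2$ on its complement. Let $h$ be the sum of $h_p$ over the factors of $P$. Let $X_i$ be the projection of $\mathcal U(Q_i)$ onto the operators on the side of $Q_i$, so that $\|X_i\|_\infty\le1$. With $\omega=(-1)^{\operatorname{wt}Q_1}$, subadditivity gives
$$\|\mathcal U(Q_i)-X_i\|_2\le\sqrt h,\quad\|\mathcal V(Q_1)-\omega R(X_1)\|_2\le2\sqrt h,\quad\|\mathcal V(Q_2)-X_2\|_2\le2\sqrt h.$$
Thus $R_A\mathcal UR_A(P)=\omega R_A(\mathcal U(Q_1)\mathcal U(Q_2))$ is within $2\sqrt h$ of $\omega R_A(X_1X_2)=\omega R(X_1)X_2$. The latter is within $4\sqrt h$ of $\mathcal V(Q_1)\mathcal V(Q_2)=\mathcal V(P)$. The squared error is at most $36h$, and (8) completes the proof. ∎

## VI. Learning general quantum channels

### A. Learnability of quantum channels

**Theorem 1.** *Let $\mathcal G$ and $\mathcal G'=T\mathcal GT^{-1}$ be $n$-qubit channels, where $T$ is any gauge. Let $\varepsilon\ge\max\{\varepsilon(\mathcal G),\varepsilon(\mathcal G')\}$ and $\Delta=\min\{\varepsilon,\sqrt{\eta(\mathcal G)}\}$.*

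**(a)** *$\|\mathcal G'-S\mathcal GS\|_F\le5\Delta$.*

**(b)** *For the random set (4) and every Pauli observable $P$,*
$$\mathbb E_A\|(\mathcal G'-R_A\mathcal GR_A)^\dagger(P)\|_2^2\lesssim\operatorname{wt}(P)\,\Delta^2.$$
*In particular, $\|\mathcal G'-R_A\mathcal GR_A\|_F\lesssim\sqrt n\,\Delta$ for some $A$.*

**(c)** *If $T$ is positive, then $\|J(\mathcal G')-J(\mathcal G)\|_1\le12\varepsilon$. If in addition $\|\mathcal G(I)-I\|_\infty\le\varepsilon$ and $\|\mathcal G'(I)-I\|_\infty\le\varepsilon$, then $\|\mathcal G'-\mathcal G\|_\diamond\le(42n+72)\varepsilon$.*

Note that $\Delta\le\sqrt{\varepsilon(\mathcal G)}$ whatever $\mathcal G'$ is. Since $A$ depends only on the gauge, the same random set serves all gates of a gate set.

*Proof.* (a) Put $X=S\mathcal GS$ and $X_{1/2}=|T|^{1/2}X|T|^{-1/2}$. Expanding entrywise and applying (1) to $X_{1/2}$ gives
$$\|\mathcal G'-X\|_F^2=\|\mathcal G'\|_F^2+\|X\|_F^2-2\|X_{1/2}\|_F^2\le2-2(1-\eta)^2\le4\eta.$$
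If $\varepsilon\le1/2$, apply Lemma 1 to $\mathcal G$ and $\mathcal G^{-\mathsf T}$, noting that $T^{-1}\mathcal G^{-\mathsf T}T=\mathcal G'^{-\mathsf T}$. By (2), the distance is at most $3\sqrt2\,\varepsilon$. If $\varepsilon>1/2$, it is at most $2<5\varepsilon$.

(b) We first find a unitary channel $\mathcal U$ with
$$\|(\mathcal G-\mathcal U)^\dagger(P)\|_2\le4\Delta\quad\text{for every Pauli }P.\tag{9}$$
This is immediate if $\Delta=\varepsilon$, so suppose $\Delta=\sqrt\eta$. By (1), the largest eigenvalue $w$ of $J(\mathcal G)$ satisfies $w\ge\|\mathcal G\|_F^2\ge(1-\eta)^2$. Its Kraus operator $K$ has $\tau(K^\dagger K)=w$ and $K^\dagger K\le I$. Write $K=U|K|$ with $U$ unitary, and let $\mathcal U$ be conjugation by $U$. Then
$$\langle\mathcal G,\mathcal U\rangle\ge\tau(|K|)^2\ge w^2\ge1-4\eta.$$
The Pauli twirl of $\mathcal G\mathcal U^{\mathsf T}$ is a Pauli channel with the same diagonal, and its error probability is $1-\langle\mathcal G,\mathcal U\rangle$. So each diagonal entry $\tau(\mathcal G^\dagger(P)\,\mathcal U^\dagger(P))$ is at least $1-8\eta$. Since $\|\mathcal G^\dagger(P)\|_2\le1$, this proves (9).

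Choose $\mathcal V$ for $\mathcal G'$ in the same way, using $\eta(\mathcal G')=\eta(\mathcal G)$. By (a) and (9), $\|S\mathcal US-\mathcal V\|_F\le13\Delta$. Apply Proposition 1 to $\mathcal U^\dagger$ and $\mathcal V^\dagger$, and use (9) twice more. This proves the claim for $P\ne I$. For $P=I$ the left side vanishes by trace preservation. Averaging over $P$ gives the last statement.

(c) Let $\mathcal U,\mathcal V$ be unitary channels within diamond distance $\varepsilon$ of $\mathcal G,\mathcal G'$. Their Choi states are pure, so (a) gives
$$\|J(\mathcal U)-J(\mathcal V)\|_1=\sqrt2\,\|\mathcal U-\mathcal V\|_F\le7\sqrt2\,\varepsilon.$$
Adding $2\varepsilon$ proves the first bound. The second is proved in Appendix B. ∎

### B. Unitary gates

The sets $B$ for which a unitary channel factorizes as $\mathcal U_B\otimes\mathcal U_{B^c}$ are those whose operator algebra it preserves. They are closed under complement and intersection. Call the minimal nonempty ones its *blocks*.

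As in [1], consider products $f_x=\prod_eg_e^{x_e}$ of nonzero PTM entries, where the exponents are rationals with odd denominators. Let $\bar x_e$ be the parity of the numerator of $x_e$. Let $u_e,v_e$ be the input and output patterns of the entry $e$.

**Corollary 1.** *For a unitary channel $\mathcal U$, the channels of the form $T\mathcal UT^{-1}$ are exactly the $R_A\mathcal UR_A$ with $A$ a union of blocks. Hence every function invariant under these reversals is learnable at $\mathcal U$. In particular, $f_x$ is learnable if*
$$\sum_e\bar x_e\bigl(|u_e\cap B|+|v_e\cap B|\bigr)\equiv0\pmod2\quad\text{for every block }B.$$
*These conditions are also necessary when the reversals keep the SPAM physical, as they do for fully separable states and effects.*

*Proof.* Here $\eta=0$, so Theorem 1(b) shows that any channel $T\mathcal UT^{-1}$ equals some $R_A\mathcal UR_A$. Up to a local unitary, the Choi matrix of this map is the partial transpose of the pure state $J(\mathcal U)$ on the input and output qubits in $A$. It is positive exactly when that state is a product across the cut, which means that $A$ is a union of blocks. Finally, $R_B$ multiplies $g_e$ by $(-1)^{|u_e\cap B|+|v_e\cap B|}$. ∎

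The cycle condition imposes up to $2^n-1$ linear equations on $x$. At a unitary gate it is replaced by at most $n$ parity checks.

### C. A learning protocol

The character-projected experiments of [1, Box 6], at depths zero and one, have expectation values
$$Z_u=m_ur_u,\qquad W_{ij}=m_u\,\mathcal G_{ij}\,r_v.$$
Here $u,v$ are the patterns of $P_i,P_j$. The unknown nonzero numbers $r_u,m_u$ are the preparation and measurement overlaps with a chosen Pauli of pattern $u$, and $r_0=m_0=1$.

Two devices with the same signals are therefore related by the gauge $\lambda_u=r'_u/r_u$. If each preparation is at trace distance less than $1/2$ from its target $+1$ eigenstate, the overlaps $r_u,r'_u$ are positive, and so is the gauge.

> **Box 1: Learning a channel to the accuracy allowed by its decoherence**
>
> 1. Determine $Z_u$ and $W_{ij}$.
> 2. Form $\widetilde{\mathcal G}_{ij}=W_{ij}/Z_u$, where $u$ is the pattern of $P_i$.
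> 3. Return $\widehat{\mathcal G}_{ij}=\operatorname{sgn}(\widetilde{\mathcal G}_{ij})\,\bigl|\widetilde{\mathcal G}_{ij}(\widetilde{\mathcal G}^{-1})_{ji}\bigr|^{1/2}$.

**Corollary 2.** *If $\varepsilon(\mathcal G)\le1/2$, then $\|\widehat{\mathcal G}-S\mathcal GS\|_F\le3\varepsilon(\mathcal G)$, where $S$ has factors $\operatorname{sgn}r_u$.*

*Proof.* The matrix $\widetilde{\mathcal G}$ is $\mathcal G$ in the gauge $\lambda_u=1/r_u$, and this gauge cancels under the square root. So $|\widehat{\mathcal G}_{ij}|$ is the geometric mean of $|\mathcal G_{ij}|$ and $|(\mathcal G^{-\mathsf T})_{ij}|$, and lies between them. Apply (2). ∎

The estimator needs neither a target gate nor the value of $\varepsilon(\mathcal G)$. It is continuous in the signals, so empirical means converge to the same guarantee. We make no claim about its efficiency.

## VII. Learning Lindbladian evolution

Write a Lindbladian as
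$$\mathcal L(\rho)=-i\sum_{a\ne0}c_a[P_a,\rho]+\sum_{j,k\ne0}\gamma_{jk}\bigl(P_j\rho P_k-\tfrac12\{P_kP_j,\rho\}\bigr),\qquad\gamma\succeq0.$$
Its diagonal entries $\mathcal L_{bb}=\sum_j\gamma_{jj}(\chi_{bj}-1)$ are gauge invariant. By Fourier inversion, so are the rates $\gamma_{jj}$ and their sum $\Gamma$, as noted in [1, 4].

**Theorem 2.** *Let $\mathcal L$ and $\mathcal L'=T\mathcal LT^{-1}$ be Lindbladians, where $T$ is any gauge.*

**(a)** *$\|\mathcal L'-S\mathcal LS\|_F\le3\Gamma$, and the random set (4) satisfies $\mathbb E_A\|\mathcal L'-R_A\mathcal LR_A\|_F^2\le(160\Gamma)^2$.*

**(b)** *For $a\neq0$, let $\nu_a=\sum\gamma_{jj}\gamma_{kk}$, summed over unordered pairs with $j\oplus k=a$. Define the gauge invariant*
$$I_a=-\tfrac14\,\mathbb E_{b:\chi_{ab}=-1}\bigl[\mathcal L_{a\oplus b,b}\,\mathcal L_{b,a\oplus b}\bigr].$$
*Then $|c_a^2-I_a|\le\nu_a$ and $|c_a'^2-c_a^2|\le\nu_a$.*

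**(c)** *If $P_a$ has odd weight, then $|c'_a-c_a|\le2\sum\sqrt{\gamma_{jj}\gamma_{kk}}$, summed over those pairs in (b) that have disjoint supports.*

*Proof.* (a) Write $\mathcal L=\mathcal M+\mathcal J$ with $\mathcal J(\rho)=\sum\gamma_{jk}P_j\rho P_k$. Then $\mathcal M=w_0\,\mathrm{id}+\sum_{\mathcal X}w_{\mathcal X}\mathcal X$ with real coefficients, where $\mathcal X$ runs over the $\mathcal C_a$ and $\mathcal A_a$. The maps $\rho\mapsto P_j\rho P_k$ are orthonormal, so $\|\mathcal J\|_F=(\operatorname{tr}\gamma^2)^{1/2}\le\Gamma$. The same holds for $\mathcal L'=\mathcal M'+\mathcal J'$.

Define a twisted transpose by $(X^\sharp)_{ij}=\chi_{ij}X_{ji}$. It is an isometry for $\|\cdot\|_F$. It fixes $\mathcal C_a$, which is antisymmetric and supported on anticommuting pairs. It also fixes $\mathcal A_a$ and the identity, which are symmetric and supported on commuting pairs. Hence $\|\mathcal L-\mathcal L^\sharp\|_F\le2\Gamma$, and likewise for $\mathcal L'$. Since $\mathcal L'^\sharp=T^{-1}\mathcal L^\sharp T$, Lemma 1 gives $\|\mathcal L'-S\mathcal LS\|_F\le\sqrt8\,\Gamma\le3\Gamma$.

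It follows that $\|\mathcal M'-S\mathcal MS\|_F\le5\Gamma$. The squared distance from $S\mathcal XS$ to the line through $\mathcal X$ is $1-\kappa(\mathcal X)^2$. By disjointness of supports,
$$\sum_{\mathcal X}w_{\mathcal X}^2\bigl(1-\kappa(\mathcal X)^2\bigr)\le25\Gamma^2.$$
Since $\|S\mathcal XS-s\mathcal X\|_F^2=2\xi$, Lemma 2 gives
$$\mathbb E_A\|S\mathcal XS-R_A\mathcal XR_A\|_F^2\le2\xi+4\cdot72\xi\le870(1-\kappa^2).$$
Summing yields $\mathbb E_A\|S\mathcal MS-R_A\mathcal MR_A\|_F^2\le(148\Gamma)^2$. The part $\mathcal J$ adds at most $2\Gamma$, and passing from $S\mathcal LS$ to $\mathcal L'$ adds at most $3\Gamma$.

(b) Write $\mathcal L(P_b)=\sum_aF_a(b)P_aP_b$, as in [1]. Then $\mathcal L_{a\oplus b,b}\mathcal L_{b,a\oplus b}=F_a(b)F_a(a\oplus b)$. For $j\notin\{0,a\}$, define $z_j$ by $\gamma_{j\oplus a,j}P_{j\oplus a}P_j=z_jP_a$, and put $y_j=\operatorname{Im}z_j$. Hermiticity gives $z_{j\oplus a}=\bar z_j$, and positivity gives $y_j^2\le\gamma_{jj}\gamma_{j\oplus a,j\oplus a}$.

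When $\chi_{ab}=-1$, the anticommutator does not contribute to $F_a(b)$. Summing over one representative $j$ of each pair $\{j,j\oplus a\}$, we find
$$F_a(b)=-2i\Bigl(c_a-\sum_jy_j\chi_{bj}\Bigr).\tag{10}$$
On the set $\{b:\chi_{ab}=-1\}$ these characters are orthonormal and have mean zero. Therefore
$$I_a=c_a^2+\sum_j\chi_{aj}y_j^2,$$
which gives the first bound. The same identity holds for $\mathcal L'$ with the same $I_a$. Both $y_j^2$ and $y_j'^2$ lie in $[0,\gamma_{jj}\gamma_{j\oplus a,j\oplus a}]$, which gives the second.

(c) Average (10) over all $b$ that anticommute with $P_a$ on every qubit of its support. For these $b$, odd weight gives $\chi_{ab}=-1$, and $P_b$ and $P_{a\oplus b}$ have the same pattern. The average is therefore gauge invariant. The mean of $\chi_{bj}$ vanishes unless $P_j$ is a restriction of $P_a$ to a subset of the qubits. Comparing the averages for $\mathcal L$ and $\mathcal L'$ and bounding $|y_j|$ and $|y_j'|$ proves the claim. ∎

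## VIII. Case study

### A. A noisy CZ gate

Let $\mathcal U$ be CZ on qubits $1,2$, tensored with any unitary on the others. Let $\mathcal D$ depolarize qubit $1$ with Pauli eigenvalue $1-x$, where $0<x<1$. The positive gauge $T=\mathcal D$ relates $\mathcal G=\mathcal U\mathcal D$ to $\mathcal G'=\mathcal D\mathcal U$. Both devices are physical if $\mathcal D$ precedes the measurement in the first and follows the preparation in the second.

Both channels are within diamond distance $\varepsilon=3x/2$ of $\mathcal U$. CZ changes the first pattern bit for exactly four of the sixteen Paulis, namely $IX,IY,ZX,ZY$. Comparing moduli of entries gives
$$\|\mathcal G'-S\mathcal GS\|_F\ge x/2=\varepsilon/3$$
for every sign gauge $S$. No estimator can therefore have worst-case error below $\varepsilon/6$. The bounds $5\varepsilon$ in Theorem 1(a) and $3\varepsilon$ in Corollary 2 are optimal up to constants for every $n\ge2$.

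### B. Relaxation and correlated dephasing

Take amplitude damping of qubit $1$ at rate $g$, so that $\Gamma=g/2$. The gauge $\mathcal D$ with $x=1/2$ turns it into decay at rate $3g/4$ and excitation at rate $g/4$. The entry from $I$ to $Z$ is halved, which gives distance at least $\Gamma/2$ under every choice of signs. Thus Theorem 2(a) is optimal up to constants.

Next take zero Hamiltonian and the single jump operator $\sqrt g\,(Z_1+iZ_2)$. The gauge $R_{\{1\}}$ turns this into the Hamiltonian $gZ_1Z_2$ with independent dephasing. For $P_a=Z_1Z_2$ we get $c_a'^2-c_a^2=g^2=\nu_a$. Theorem 2(b) is attained with equality.

### C. A moving spin reversal

The factor $\sqrt n$ that results from averaging Proposition 1 over $P$ is optimal for that proposition. For a large prime $m$, take a main ring of $10m$ qubits and an auxiliary ring of $m$ qubits. For a nonconstant auxiliary pattern $w$, let $\ell(w)\in\{0,\dots,m-1\}$ be $|w|^{-1}\sum_{j\in w}j$ modulo $m$. Set $\ell=0$ for the two constant patterns. Let $\sigma$ be the parity of the main pattern on sites $\ell,\dots,\ell+5m$.

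Let $\Sigma$ shift both rings by one site. It preserves $\sigma$ unless $w$ is constant or $\ell=m-1$, so $\|S\Sigma S-\Sigma\|_F^2\lesssim1/n$. Let $\mathcal W_1$ and $\mathcal W_2$ be CZ gates on sites $(3m,3m+1)$ and $(8m,8m+1)$. The first is always inside the parity window and the second is always outside. Hence
$$\mathcal U=\Sigma\mathcal W_1\mathcal W_2,\qquad\mathcal V=\Sigma(R\mathcal W_1R)\mathcal W_2$$
satisfy $\|S\mathcal US-\mathcal V\|_F\lesssim n^{-1/2}$.

Nevertheless $\mathcal V\ne R_A\mathcal UR_A$ for every $A$. Agreement on each $Z_j$ would force $A$ to contain all or none of the main ring. In these two cases the maps differ on $X_{8m}$ or $X_{3m}$, respectively. Their columns differ by signs $(-1)^{f(b)}$, where $f$ is a nonzero polynomial of degree at most two over $\mathbb F_2$. Such a polynomial is nonzero on at least a quarter of its inputs, so $\|\mathcal V-R_A\mathcal UR_A\|_F\ge1$.

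## IX. Discussion and outlook

The cycle space identifies the quantities that every gauge preserves. Our results control the remaining quantities: apart from signs, they are uncertain only at the scale of the decoherence, and the signs are essentially spin reversals.

Several questions remain. The linear channel bound assumes that both descriptions are close to unitaries. Against an arbitrary physical description we prove only a square-root bound. We do not know whether the factors $\sqrt n$ and $n$ in Theorem 1(b) and (c) are necessary. Section VIII C shows that removing the first would require more than Frobenius closeness to unitaries. For nonunitary channels on the boundary of the physical set, we bound the variation of functions but do not list the exact invariants. It would also be useful to reach the accuracy of Box 1 with few experiments for structured gates.

## Appendix A: Proof of Lemma 2

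Fix the pattern outside $\operatorname{supp}P_a$, and let $f:\{0,1\}^k\to\{\pm1\}$ be the resulting restriction of $\sigma$. Inner products and norms of functions are taken with respect to $\mu$. Put $\pi(u)=(-1)^{|u|}$.

*The pair distribution.* Let $u,v$ be the patterns of $P_b$ and $P_{a\oplus b}$ on this support. For uniform $b$, each site independently takes the values $(0,1),(1,0),(1,1)$ with probabilities $\frac14,\frac14,\frac12$. The corresponding self-adjoint Markov operator $\mathsf Q$ is a tensor power of one with eigenvalues $1$ and $-1/3$. Hence
$$\langle g,\mathsf Qg\rangle\ge-\tfrac13\|g\|^2\ \text{ for all }g,\qquad\langle g,\mathsf Qg\rangle\le\tfrac19\|g\|^2\ \text{ if }g\text{ has mean zero}.\tag{11}$$

The sites with value $(1,1)$ are those where the two Paulis anticommute, so $\pi(u)\pi(v)=(-1)^k\chi_{ab}$. Restricting to the entries of $\mathcal X$ means conditioning on the event $\pi(u)\pi(v)=\zeta$, which has probability $1/2$. Under this symmetric conditional law,
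$$\mathbb E\,g(u)g(v)=\langle g,\mathsf Qg\rangle+\zeta\langle\pi g,\mathsf Q\pi g\rangle.\tag{12}$$
The marginal of $u$ has density $1\pm(-1/3)^{|u|}$ relative to $\mu$, with the minus sign for $\mathcal C_a$. Its support $\Omega$ is the whole cube for $\mathcal A_a$, and the cube without $0$ for $\mathcal C_a$. On $\Omega$ the density lies in $[2/3,2]$.

Let $\kappa(f)=\mathbb Ef(u)f(v)$ and $\xi(f)=1-s\kappa(f)$. Their averages over the outside pattern are $\kappa$ and $\xi$. If $\zeta=1$, then (11) and (12) give $\kappa\ge-2/3$, so $\xi=1-\kappa\le3(1-\kappa^2)$. If $\zeta=-1$, then $\xi=1-|\kappa|\le1-\kappa^2$.

*Rounding $f$.* Suppose first that $s=1$. If $\zeta=-1$, let $h$ be the $\mu$-mean of $f$ on $\Omega$. If $\zeta=1$, let $h(u)$ be its $\mu$-mean on the points of $\Omega$ with the parity of $u$. Put $g=f-h$ on $\Omega$ and $g=0$ elsewhere.

Then $h(u)=h(v)$ almost surely and $g$ has mean zero. When $\zeta=1$, so does $\pi g$. By (11) and (12),
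$$\xi(f)=\tfrac12\mathbb E\bigl(g(u)-g(v)\bigr)^2\ge\bigl(\tfrac23-\tfrac19-\tfrac13\bigr)\|g\|^2=\tfrac29\|g\|^2.$$
Let $f_0=\operatorname{sgn}h$ on $\Omega$, taking $+1$ at ties, and let $f_0=f$ elsewhere. Wherever $f\ne f_0$ we have $|g|\ge1$.

If $s=-1$, then $\zeta=-1$ and $\kappa(\pi f)=-\kappa(f)$. Apply the same construction to $\pi f$ and multiply the result by $\pi$. In all cases,
$$\mu(f\ne f_0)\le\tfrac92\,\xi(f).\tag{13}$$
Up to an overall sign, $f_0(u)=\omega^{|u|}$ for $u\ne0$ and $f_0(0)=z$, for some signs $\omega,z$. We have $z=1$ if $0\in\Omega$, and $\omega=s$ if $\zeta=-1$.

*Part 1.* For $u\sim\mu$, the edge $\{u,u\oplus e_q\}$ contains $0$ with probability $4^{1-k}$. Thus
$$\mathbb E_\mu f_0(u)f_0(u\oplus e_q)=\omega\bigl(1-4^{1-k}(1-z)\bigr)=:\vartheta(f),$$
independently of $q$. Each endpoint of an edge carries at least a quarter of its mass. So replacing $f_0$ by $f$ changes this expectation by at most $8\mu(f\ne f_0)\le36\xi(f)$. Let $\vartheta$ be the average of $\vartheta(f)$ over the outside pattern. Part 1 follows.

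*Part 2.* Let $\mathcal X=\mathcal C_a$, and consider the conditional law belonging to $\mathcal A_a$. Under it, $|u|+|v|\equiv k\pmod 2$, and exactly one of $u,v$ is zero with probability $4^{1-k}$. Otherwise neither is zero. Therefore
$$\mathbb Ef_0(u)f_0(v)=\omega^{k-1}\vartheta(f)=s\,\vartheta(f).$$
The marginals have density at most $2$, so by (13) replacing $f_0$ by $f$ again costs at most $36\xi(f)$. Averaging proves Part 2.

*Part 3.* If $\zeta=-1$, then either $z=1$ or $k\ge2$, so $s\vartheta\ge1/2$. The event $|t-\vartheta|>36\xi$ has probability at least $1-72\xi$. On this event, Part 1 places the support inside $A$ if $\vartheta<t$, and outside $A$ otherwise. The matrix $R_A\mathcal XR_A$ is then $\zeta\mathcal X$ or $\mathcal X$, respectively. For $\zeta=1$ both equal $s\mathcal X$. For $\zeta=-1$, the first case occurs exactly when $s=-1$. ∎

## Appendix B: The diamond-norm bound

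We first show that $\|\mathcal G-\mathcal U\|_\diamond\le\varepsilon$ and $\|\mathcal G(I)-I\|_\infty\le\varepsilon$ imply
$$\|\mathcal G-\mathcal U\|_{\rm op}\le7\varepsilon.\tag{14}$$
Replacing $\mathcal G$ by $\mathcal G\mathcal U^{-1}$, we may take $\mathcal U=\mathrm{id}$. Let $K_l$ be Kraus operators of $\mathcal G$, and put
$$C=\sum_l\overline{\tau(K_l)}\,K_l=\mathbb E_P\,P\,\mathcal G^\dagger(P).$$
Then $\|C-I\|_\infty\le\varepsilon$. Let $\mathcal J$ be the completely positive map with Kraus operators $L_l=K_l-\tau(K_l)I$. Expanding gives $\mathcal G-\mathrm{id}=\mathcal J+\mathcal B$, where
$$\mathcal B(X)=(C-I)X+X(C-I)^\dagger+(1-\tau(C))X.$$
Each of $\|\mathcal B\|_{\rm op}$, $\|\mathcal B(I)\|_\infty$ and $\|\mathcal B^\dagger(I)\|_\infty$ is at most $3\varepsilon$. Hence $\|\mathcal J(I)\|_\infty\le4\varepsilon$ and $\|\mathcal J^\dagger(I)\|_\infty\le3\varepsilon$. By Cauchy–Schwarz,
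$$|\tau(Y^\dagger\mathcal J(X))|^2\le\sum_l\|YL_l\|_2^2\sum_l\|L_lX\|_2^2\le12\varepsilon^2\|X\|_2^2\|Y\|_2^2.$$
Since $3+\sqrt{12}<7$, this proves (14).

Now let $\mathcal U,\mathcal V$ be as in the proof of Theorem 1(c). We may assume $7\varepsilon\le1/2$, since otherwise the claimed bound exceeds $2$. By (14) and the Neumann series, $\|\mathcal G-\mathcal G^{-\mathsf T}\|_{\rm op}\le21\varepsilon$, and likewise for $\mathcal G'$. Lemma 1 gives $\|\mathcal G'-\mathcal G\|_{\rm op}\le21(n+1)\varepsilon$. Therefore $\|\mathcal U-\mathcal V\|_{\rm op}\le(21n+35)\varepsilon$.

Let the unitary $W$ implement $\mathcal U^{-1}\mathcal V$, with its phase chosen so that one of its eigenvalues $w_j$ equals $1$. Then
$$\|W-I\|_\infty\le\max_{j,k}|w_j-w_k|=\|\mathcal U-\mathcal V\|_{\rm op}.$$
Finally, $\|\mathcal G'-\mathcal G\|_\diamond\le2\varepsilon+2\|W-I\|_\infty\le(42n+72)\varepsilon$. ∎
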